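# A fourth-order bias in the limit of full Nesterov-Todd step methods for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full Nesterov-Todd step methods with a fixed barrier update parameter $\theta$ follow the central path, but they need not end where the path ends. Strictly feasible Cartesian $P_*(\kappa)$-linear complementarity problems over symmetric cones are considered, with search directions $d_x+d_s=p(v)$, where $p$ is analytic, $p(1)=0$ and $-4<p'(1)<0$. For small $\theta$ and a start near the path, the two limits are shown to differ by $\theta^4b+\mathcal O(\theta^5)$, with an explicit vector $b$. No direction in this class makes $b$ vanish on all monotone problems. The limits coincide if the cone is polyhedral or a strictly complementary solution exists. For the modified direction $e-v$, with an explicit threshold and any $\theta$ up to its published value, they coincide on every problem if and only if the cone is polyhedral or has rank at most two.

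**Key words:** Linear complementarity problem, symmetric cone, full Nesterov-Todd step, central path, limit point.

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$ be a product of Euclidean Jordan algebras, with dimension $n$, rank $r$, identity $e$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A$ on $\mathcal J$ and $q\in\mathcal J$, a pair $z=(x,s)$ is sought with

$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

Two assumptions are made throughout. First, some feasible pair lies in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. Second, the graph $\mathcal L$ of $\mathcal A$ has the Cartesian $P_*(\kappa)$-property, that is,

$$\langle \xi,\eta\rangle+4\kappa\sum_{j=1}^N\max\{\langle \xi^{(j)},\eta^{(j)}\rangle,0\}\ge0\qquad\text{for all }(\xi,\eta)\in\mathcal L. \tag{1}$$

The case $\kappa=0$ is called monotone. Under these assumptions, for every $t>0$ there is exactly one strictly feasible pair $z(t)=(x(t),s(t))$ with $x(t)\circ s(t)=te$ [11]. These pairs form the central path, whose limit as $t\to0$ is denoted by $z^*$.

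Full Nesterov-Todd (NT) step methods take one undamped step and then multiply the barrier parameter by $1-\theta$. Wang and Lesaja [16] analyzed the classical direction for the present problem. Wang and Bai [15] carried the direction of Darvay [4] over to symmetric optimization. Kheirfam [10] extended the modified direction of Zhang and Xu [17], and Ma *et al.* [13] recently improved the dependence on $\kappa$ over the orthant. These works bound the number of iterations. The method of [10] raises a different question. Its step removes only half of a centering error, so its iterates trail the path permanently. When the problem has many solutions, *which solution does the method select, and how far is it from $z^*$?*

Over the orthant, Gonzaga and Tapia [7] and Bonnans and Gonzaga [3] gave conditions under which iterates tend to the analytic center of the solution set. In semidefinite optimization, the central path tends to the analytic center under strict complementarity [12]. Halická *et al.* [9] showed that otherwise it still converges, but possibly to another solution. Its algebraic structure is studied in [1], and that of weighted paths in [14]. These last results concern the end of a continuous path. The difference between that end and the limit $z^\theta$ of a full-step method does not seem to have been determined.

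In this paper, that difference, called the *bias*, is computed for the directions $d_x+d_s=p(v)$ described in the abstract. For small $\theta$ and a start near the path,

$$z^\theta=z^*+\frac{\theta^4}{|p'(1)|^3}\Big[\big(p'(1)+p''(1)\big)\,b_1+4\,b_2\Big]+\mathcal O(\theta^5),$$

where $b_1$ and $b_2$ depend only on the problem (Theorem 1). The exponent may be unexpected, since the iterates are displaced from the path at order $\theta^2$. The displacements of orders two and three turn out to be combinations of derivatives of the path, and these terms disappear at its end. The bias is zero for polyhedral cones and under strict complementarity (Theorem 2), in line with [3, 7, 12]. In general the exponent four is exact for every direction in the class, including the classical one (Theorem 3). For the direction of [10], the cones on which a bias can occur are classified (Theorem 4).

The use of semialgebraic geometry for limits is taken from [9, 1], and the examples are in the spirit of [9]. The construction of an almost invariant curve is borrowed from backward error analysis of numerical integrators [8].

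The required algebra is collected in §2, and the algorithm is stated in §3. The analysis is in §4, where the existence of $z^\theta$ is proved as a preliminary step.

## 2 Euclidean Jordan algebra and scalings

The notation is that of [5, 10]: $L(x)y=x\circ y$, $P(x)=2L(x)^2-L(x^2)$ and $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$, with norm $\|\cdot\|$. The following facts are standard [5].

- The eigenvalues of $L(x)$ lie in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. So do those of $P(x)^{1/2}$ when $x\in\mathcal K$.
- $P(P(a)x)=P(a)P(x)P(a)$, $\ \det(P(a)x)=(\det a)^2\det x$ and $P(\exp a)=\exp(2L(a))$.
- A linear automorphism of $\mathcal K$ that fixes $e$ is an orthogonal automorphism of the algebra.

**Lemma 1** *(Lemma 3.2 in [6]) For $x,s\in\operatorname{int}\mathcal K$, the point $w=P(x^{1/2})(P(x^{1/2})s)^{-1/2}$ is the only $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$.* ■

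**Lemma 2** *(Puiseux; see [2]) A bounded semialgebraic function on $(0,1]$ equals, for small $t$, a convergent power series in $t^{1/\ell}$ for some positive integer $\ell$.* ■

Write $\mathbf e=(e,e)$ and $h=1/(1+2\kappa)$. For $\zeta=(\xi,\eta)$, put $\Sigma\zeta=\xi+\eta$ and $\|\zeta\|^2=\|\xi\|^2+\|\eta\|^2$.

**Lemma 3** *Let the subspace $\mathcal L$ satisfy (1).*

*(i) If $\zeta\in\mathcal L$, then $h\|\zeta\|^2\le\|\Sigma\zeta\|^2$.*

*(ii) If $x,s\in\mathcal K$ and $(x,s)-\mathbf e\in\mathcal L$, then $\operatorname{Tr}x+\operatorname{Tr}s\le(1+4\kappa)(\langle x,s\rangle+r)$.*

**Proof:** Since $4\langle\xi^{(j)},\eta^{(j)}\rangle\le\|\xi^{(j)}+\eta^{(j)}\|^2$, inequality (1) gives $\langle\xi,\eta\rangle\ge-\kappa\|\Sigma\zeta\|^2$. This proves (i), as in [10]. For (ii), apply (1) to $(x-e,s-e)$. Its $j$th block product is at most $\langle x^{(j)},s^{(j)}\rangle+\operatorname{rank}\mathcal J_j$. ■

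Thus $\Sigma$ is invertible on every $n$-dimensional subspace satisfying (1). Its inverse $R$, the *solution operator* of the subspace, has norm at most $h^{-1/2}$. Condition (1) is closed, so the set $\mathcal R$ of all solution operators is compact.

### 2.1 Scalings

A *scaling with factor* $t>0$ is a map $E(\xi,\eta)=\sqrt t\,(P(a)\xi,P(a)^{-1}\eta)$ with $a\in\operatorname{int}\mathcal K$. It multiplies all block products by $t$, and hence preserves (1). For an interior pair $z$ with point $w$ as in Lemma 1, define

$$W(z)(\xi,\eta)=(P(w)^{1/2}\xi,\,P(w)^{-1/2}\eta),\qquad v(z;\mu)=P(w)^{-1/2}x/\sqrt\mu .$$

**Lemma 4** *If $E$ is a scaling with factor $t$, then there is a block-diagonal algebra automorphism $Q$ with $W(Ez)^{-1}E=\sqrt t\,(Q,Q)W(z)^{-1}$ and $v(Ez;t\mu)=Q\,v(z;\mu)$.*

**Proof:** The scaling point of $Ez$ is $w'=P(a)w$. The map $Q=P(w')^{-1/2}P(a)P(w)^{1/2}$ preserves $\mathcal K$ and fixes $e$, so it is an orthogonal algebra automorphism. The corresponding map on the second component is $(Q^*)^{-1}=Q$. ■

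At a point $z=(v,v)$ the scaling point is $e$. Differentiating $x=P(w)s$ shows that the derivative $\omega$ of $w$ in the direction $(\xi,\eta)$ satisfies

$$2\,\omega\circ v=\xi-\eta . \tag{2}$$

**Lemma 5** *Let $z=\mathbf e+\zeta$ with $\zeta=(\xi,\eta)$ small, and put $\alpha=\xi+\eta$, $\beta=\xi-\eta$. Then*

$$P(w)^{\pm1/2}=I\pm\tfrac12L(\beta)+\mathcal O(\|\zeta\|^2),\qquad v(z;1)=e+\tfrac12\alpha-\tfrac18\beta^2+\mathcal O(\|\zeta\|^3).$$

**Proof:** Write $w=\exp a$. By (2), $a=\beta/2+\mathcal O(\|\zeta\|^2)$, and $P(w)^{\pm1/2}=\exp(\pm L(a))$. Moreover,

$$2v=\exp(-L(a))x+\exp(L(a))s=2e+\alpha+a^2-a\circ\beta+\mathcal O(\|\zeta\|^3).\qquad ■$$

## 3 The search directions and the algorithm

Let $p$ be real analytic near $1$, with

$$p(1)=0,\qquad 0<g:=-p'(1)<4 .$$

The choices $p(u)=u^{-1}-u$, $2(1-u)$ and $1-u$ give the classical direction, Darvay's direction and the direction of [10], respectively. The direction $\Delta z\in\mathcal L$ and its scaled form are defined by

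$$(d_x,d_s)=W(z)^{-1}\Delta z/\sqrt\mu,\qquad d_x+d_s=p(v(z;\mu)). \tag{3}$$

If $R$ is the solution operator of $\mathcal L$, the full NT-step is

$$T_\mu z=T(R,z,\mu):=z+\sqrt\mu\,R\,\big(\Sigma W(z)^{-1}R\big)^{-1}p(v(z;\mu)). \tag{4}$$

The inverse exists for every $R\in\mathcal R$ by Lemma 3(i). Hence $T$ is analytic in all three arguments.

As in [10], proximity is measured by $\sigma(z;\mu)=\|e-v(z;\mu)\|$. Let $\mathcal N(\mu)$ be the set of strictly feasible $z$ with $\sigma(z;\mu)\le\tau$. Here $\tau\le1/3$ is smaller than the radius of convergence of $p$ at $1$. Put $\nu=1-\theta$. Since limits are studied, the algorithm has no stopping test.

> **Algorithm 1**
>
> **Input:** $\theta$, $\tau$, $\mu_0>0$ and $z^0\in\mathcal N(\mu_0)$.
>
> **for** $k=0,1,2,\dots$ **do** $\quad z^{k+1}\leftarrow T_{\mu_k}z^k$; $\quad\mu_{k+1}\leftarrow\nu\mu_k$.

Define the local norm $\|\zeta\|_{z,\mu}=\|W(z)^{-1}\zeta\|/\sqrt\mu$. Let $\delta_\mu(z,z')$ be the infimum of the lengths, in this norm, of curves joining $z$ and $z'$ inside $\mathcal N(\mu)$. By Lemma 4, *the central path, the step, $\sigma$ and the local norm all commute with scalings*, provided that $\mu$ is multiplied by the factor of the scaling.

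## 4 Analysis

The constants in $C$ and $\mathcal O(\cdot)$ depend only on $\mathcal J$, $\kappa$ and $p$, unless stated otherwise.

### 4.1 Some basic results

The scaling $E_t=\sqrt t\,W(z(t))=\big(P(x(t))^{1/2},P(s(t))^{1/2}\big)$ has factor $t$ and maps $\mathbf e$ to $z(t)$. Let $R_t$ be the solution operator of $E_t^{-1}\mathcal L$.

**Lemma 6** *Let $t/4\le\mu\le4t$ and $z,z'\in\mathcal N(\mu)$.*

*(i) $E_t^{-1}z$ lies in a compact set $Y\subset\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ depending only on $\mathcal J$ and $\kappa$. The norms $\|\cdot\|_{z,\mu}$ and $\|E_t^{-1}\cdot\|$ are uniformly equivalent.*

*(ii) $\|E_t^{-1}(z-z')\|\le C\delta_\mu(z,z')$. If the segment $[z,z']$ lies in $\mathcal N(\mu)$, then also $\delta_\mu(z,z')\le C\|E_t^{-1}(z-z')\|$.*

*(iii) $\delta_\mu(z,z(\mu))\le2h^{-1/2}\sigma(z;\mu)$.*

**Proof:** The pair $(x,s)=E_t^{-1}z$ satisfies $\langle x,s\rangle\le8r$ and $\det x\det s\ge9^{-r}$. By Lemma 3(ii) its eigenvalues are bounded above, and hence also below. This gives (i), and (ii) follows.

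For (iii), scale so that $\mu=1$ and $z=(v,v)$. In general $\sigma(\cdot\,;1)^2=\langle x,s\rangle-2\langle w,s\rangle+r$. By (2), its derivative at $z$ in the direction $\zeta$ is $\langle v-e,\Sigma\zeta\rangle$. Follow the vector field given by (3) with right-hand side $e-v$. Along it, $\sigma^2$ has derivative $-\sigma^2$, and the speed is at most $h^{-1/2}\sigma$. The trajectory stays in the compact set $\mathcal N(\mu)$, has length at most $2h^{-1/2}\sigma(z;\mu)$, and tends to $z(\mu)$. ■

For $R\in\mathcal R$, the equation $x\circ s=ue$ on $\mathbf e+\operatorname{range}R$ has a nonsingular derivative at $\mathbf e$. So its solution is analytic in $(R,u)$ near $u=1$, with derivatives bounded uniformly over $\mathcal R$. For $R=R_t$ this solution is $E_t^{-1}z(ut)$. Its derivatives at $u=1$ are

$$\zeta_j=(\xi_j,\eta_j):=E_t^{-1}\,t^jz^{(j)}(t).$$

Put $\alpha_j=\xi_j+\eta_j$ and $\beta_j=\xi_j-\eta_j$, so that $\zeta_j=R_t\alpha_j$. Differentiating $(x+s)^2-(x-s)^2=4ue$ four times at $u=1$ gives

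$$\begin{gathered}\alpha_1=e,\qquad \alpha_2=-2\,\xi_1\circ\eta_1,\qquad \beta_1\circ\beta_2=\alpha_2+\tfrac23\alpha_3,\\ \beta_1\circ\beta_3=\alpha_3+\tfrac12\alpha_4+\tfrac34(\alpha_2^2-\beta_2^2).\end{gathered}\tag{5}$$

Two vector fields along the path are now defined by

$$b_1(t)=E_tR_t\big((\xi_1\circ\eta_1)^2\big),\qquad b_2(t)=E_tR_t(\xi_2\circ\eta_2). \tag{6}$$

They take values in $\mathcal L$ and commute with scalings.

**Lemma 7** *Fix $\nu\in[1/2,1)$. As $t\to0$, the quantities $z(t)$, $E_t$, $R_t$, $E_{\nu t}^{-1}E_t$, $b_1(t)$ and $b_2(t)$ converge, and $t^jz^{(j)}(t)\to0$ for $j\ge1$. Every solution $(\hat x,\hat s)$ satisfies $\hat x\preceq Cx^*$ and $\hat s\preceq Cs^*$.*

**Proof:** All these quantities are semialgebraic in $t$. For $t\le1$, Lemma 3(ii) applied to $E_1^{-1}z(t)$ bounds $z(t)$, and hence $E_t$. The others are bounded by Lemma 3(i), Lemma 6(i) and (5). Lemma 2 gives the limits. Finally, Lemma 3(ii) applied to $E_t^{-1}(\hat x,\hat s)$ gives $\hat x\preceq(1+4\kappa)r\,x(t)$, and likewise for $\hat s$. ■

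The limits of $E_t$, $b_1(t)$ and $b_2(t)$ are denoted by $E_0$, $b_1$ and $b_2$. Note that $E_0=(P(x^*)^{1/2},P(s^*)^{1/2})$, so $\|E_0\|\le\|z^*\|$.

### 4.2 The choice of $\tau$ and $\theta$

**Lemma 8** *There are $\tau\in(0,1/3]$, $\theta_0\in(0,1/2]$ and $\rho<1$, depending only on $\mathcal J$, $\kappa$ and $p$, such that the following hold for $0<\theta\le\theta_0$.*

*(i) $T_\mu$ maps $\mathcal N(\mu)$ into $\mathcal N(\nu\mu)$, and $\delta_{\nu\mu}(T_\mu z,T_\mu z')\le\rho\,\delta_\mu(z,z')$.*

*(ii) The equation $p(u)=-\theta u$ has exactly one root $u_\theta$ in $[1-\tau,1+\tau]$, and $\sqrt r\,|u_\theta-1|<\tau$.*

**Proof:** Scale so that $\mu=1$ and $z=(v,v)$, and fix $\rho$ with $|1-g/2|<\rho<1$. At $v=e$, the derivative of (4) on $\operatorname{range}R$ is $(1-g/2)I$. By continuity and the compactness of $\mathcal R$, the derivative has norm at most $\rho$ from $\|\cdot\|_{z,1}$ to $\|\cdot\|_{T_1z,\nu}$ when $\tau$ and $\theta$ are small.

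By Lemma 5, $\sigma(T_1z;1)\le|1-g/2|\,\sigma+C\sigma^2\le\rho\tau$ for small $\tau$. Hence $\sigma(T_1z;\nu)\le(\rho\tau+\theta\sqrt r)/\sqrt\nu\le\tau$ for small $\theta$. Applying $T_1$ to curves proves (i). Part (ii) holds because $p(u)/u$ vanishes at $1$ with derivative $-g<0$. ■

For the direction of [10], the published value of $\theta$ can be kept. The threshold $1/(1+\sqrt{3+4\kappa})$ proposed there is replaced by a smaller one, because it violates inequality (33) of [10] when, for example, $\kappa=4$.

**Lemma 9** *For $p(u)=1-u$, Lemma 8 holds with*

$$\tau=\frac1{3(1+2\kappa)},\qquad\theta_0=\frac1{3\sqrt6\,(1+2\kappa)\sqrt r}. \tag{7}$$

**Proof:** Here $\tau=h/3$ and $\theta\sqrt r<0.1361h<h/7$. So $u_\theta=1/\nu$ satisfies (ii). Lemma 13 and Theorem 3 in [10] state that, if $\sigma<2/(1+\sqrt{3+4\kappa})$, then the step is strictly feasible and

$$\sigma(T_\mu z;\nu\mu)\le\frac{\theta\sqrt r+\sigma+\sigma^2/(2h)}{\nu+\sqrt{\nu\,(1-\sigma-\sigma^2/(2h))}} .$$

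For $\sigma\le\tau$, the right-hand side is less than $0.525h/1.59<\tau$.

It remains to bound the derivative. For $\mu=1$, the new point satisfies $x_++P(w)s_+=x+w$. At $z=(v,v)$ this gives $x_++s_+=e+v$. Put $d=x_+-s_+=d_x-d_s$. Differentiating the first identity and using (2) gives $\Sigma\zeta_+=\frac12\Sigma\zeta+\omega\circ d$, where $\zeta_+$ is the image of $\zeta\in\mathcal L$. Therefore

$$\zeta_+=\tfrac12\zeta+R(\omega\circ d).$$

By Lemma 3(i), $\|\xi-\eta\|\le\sqrt{2-h}\,\|\zeta\|$ and $\|d\|\le\frac13\sqrt{h(2-h)}\le\frac13$. Also $\|\omega\|\le\|\xi-\eta\|/(2-2\tau)$ by (2). Hence $\|\zeta_+\|\le\frac{5-2h}{6-2h}\|\zeta\|$.

Let $\lambda$ be an eigenvalue of the new scaling point, with primitive idempotent $c$. Then

$$\lambda^2=\frac{\langle c,x_+\rangle}{\langle c,s_+\rangle}=\frac{\langle c,e+v\rangle+\langle c,d\rangle}{\langle c,e+v\rangle-\langle c,d\rangle},\qquad\text{so}\qquad\lambda^{\pm2}\le\frac{7-h}{5-h}.$$

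Since $\nu\ge(7-h)/7$, one may take

$$\rho^2=\frac{7(5-2h)^2}{(5-h)(6-2h)^2}.$$

The denominator exceeds the numerator by $5-16h+16h^2-4h^3$, which is at least $7/27$ on $[0,1]$. ■

From now on, $\tau$ and $\theta_0$ are as in Lemma 8, with the values (7) when $p(u)=1-u$, and $0<\theta\le\theta_0$.

### 4.3 The limit point

**Lemma 10** *(i) The sequence $y^k=E_{\mu_k}^{-1}z^k$ tends to a point $y^\theta\in Y$ that does not depend on $z^0$ or $\mu_0$. The iterates tend to the solution $z^\theta=E_0y^\theta$.*

*(ii) Let $\hat z(\mu)\in\mathcal N(\mu)$ for small $\mu$, and suppose that $\limsup_{\mu\to0}\delta_{\nu\mu}\big(T_\mu\hat z(\mu),\hat z(\nu\mu)\big)\le\epsilon$. Then*

$$\limsup_{k\to\infty}\|z^\theta-\hat z(\mu_k)\|\le C\epsilon\|z^*\| .$$

**Proof:** Define $f_0(t)=\mathbf e$ and $f_{\ell+1}(\nu t)=E_{\nu t}^{-1}E_t\,T(R_t,f_\ell(t),1)$. Thus $E_tf_\ell(t)$ is the point reached after $\ell$ iterations from the center $z(t/\nu^\ell)$. By Lemmas 6(i) and 7 and induction, $f_\ell(t)$ has a limit $f_\ell(0)$ as $t\to0$.

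Lemmas 6 and 8 give $\|y^k-f_\ell(\mu_k)\|\le C\rho^\ell$ for $k\ge\ell$. Hence $\limsup_k\|y^k-f_\ell(0)\|\le C\rho^\ell$ for every $\ell$. So $(y^k)$ is a Cauchy sequence with limit $\lim_\ell f_\ell(0)$. The point $E_0y^\theta=\lim z^k$ is feasible and has zero gap. This proves (i).

For (ii), the numbers $D_k=\delta_{\mu_k}(z^k,\hat z(\mu_k))$ satisfy $D_{k+1}\le\rho D_k+\epsilon+o(1)$. Thus $\limsup D_k\le\epsilon/(1-\rho)$. Now use Lemma 6(ii) and $\|E_0\|\le\|z^*\|$. ■

### 4.4 The fourth-order term

**Theorem 1** *Let $b_1$ and $b_2$ be the limits of (6), and let*

$$b=g^{-3}\big[(p''(1)-g)\,b_1+4\,b_2\big].$$

*For $0<\theta\le\theta_0$, the limit of Algorithm 1 satisfies*

$$\|z^\theta-z^*-\theta^4b\|\le C\theta^5\|z^*\|,$$

*where $C$ depends only on $\mathcal J$, $\kappa$ and $p$.*

**Proof:** Both $\|z^\theta\|$ and $\|b\|$ are at most $C\|z^*\|$, so $\theta$ may be assumed small. Let $b(t)$ be the same combination of $b_1(t)$ and $b_2(t)$. Consider the curve

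$$\hat z(\mu)=z(t)+\sum_{j=2}^4c_j\,t^jz^{(j)}(t)+\theta^4b(t),\qquad t=u_\theta^2\mu, \tag{8}$$

with numbers $c_j=\mathcal O(\theta^j)$ to be chosen independently of $t$. By Lemma 7, $\hat z(\mu)\to z^*+\theta^4b$. In view of Lemma 10(ii), it suffices to make this curve invariant up to $\mathcal O(\theta^5)$.

Apply $E_t^{-1}$, so that $t=1$, $z(1)=\mathbf e$ and $\mu=u_\theta^{-2}$. All remainders below are uniform in the original $t$, by the compactness of $\mathcal R$. Write $\hat z(\mu)=\mathbf e+(\xi,\eta)$, $\alpha=\xi+\eta$ and $\beta=\xi-\eta$. Then

$$\alpha=c_2\alpha_2+c_3\alpha_3+c_4\alpha_4+\theta^4F,\qquad\beta=c_2\beta_2+c_3\beta_3+\mathcal O(\theta^4),$$

where $F=\Sigma b(1)$. By (5), (6) and $\alpha_2^2-\beta_2^2=4\xi_2\circ\eta_2$,

$$F=\frac1{4g^3}\Big[(p''(1)-g)\,\alpha_2^2+4(\alpha_2^2-\beta_2^2)\Big]. \tag{9}$$

Taylor expansion of $\Delta=(\Delta x,\Delta s):=\hat z(\nu\mu)-\hat z(\mu)$ gives

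$$\Delta=-\theta\zeta_1+A_2\zeta_2+A_3\zeta_3+A_4\zeta_4+\mathcal O(\theta^5),$$

with

$$A_2=\tfrac{\theta^2}2-(2\theta-\theta^2)c_2,\quad A_3=-\tfrac{\theta^3}6-(\theta-2\theta^2)c_2-3\theta c_3,\quad A_4=\tfrac{\theta^4}{24}+\tfrac{\theta^2}2c_2-\theta c_3 .$$

The residual of $\Delta$ in the step equation (3) is

$$G=\Sigma W(\hat z)^{-1}\Delta-u_\theta^{-1}p\big(u_\theta\,v(\hat z;1)\big).$$

Put $g_\theta=-p'(u_\theta)=g+\mathcal O(\theta)$. Lemma 5 and $p(u_\theta)=-\theta u_\theta$ yield

$$G=\Sigma\Delta+\theta e-\tfrac12\beta\circ(\Delta x-\Delta s)+\tfrac{g_\theta}2\alpha-\tfrac g8\beta^2-\tfrac{p''(1)}8\alpha^2+\mathcal O(\theta^5).$$

Here

$$\beta\circ(\Delta x-\Delta s)=-\theta c_2\,\beta_1\circ\beta_2-\theta c_3\,\beta_1\circ\beta_3+\tfrac{\theta^2}2c_2\beta_2^2+\mathcal O(\theta^5).$$

Substituting (5), it is found that

$$\begin{aligned}G={}&\tfrac12\big[\theta^2+(g_\theta-3\theta+2\theta^2)c_2\big]\alpha_2\\&+\tfrac12\big[-\tfrac{\theta^3}3-(\tfrac43\theta-4\theta^2)c_2+(g_\theta-5\theta)c_3\big]\alpha_3\\&+\tfrac12\big[\tfrac{\theta^4}{12}+\theta^2c_2-\tfrac32\theta c_3+g_\theta c_4\big]\alpha_4\\&+\tfrac38\theta c_3(\alpha_2^2-\beta_2^2)-\big(\tfrac{\theta^2}4c_2+\tfrac g8c_2^2\big)\beta_2^2-\tfrac{p''(1)}8c_2^2\alpha_2^2+\tfrac g2\theta^4F+\mathcal O(\theta^5).\end{aligned}$$

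Choose $c_2$, $c_3$ and $c_4$ in turn so that the three square brackets vanish. Then

$$c_2=-\frac{\theta^2}g+\mathcal O(\theta^3),\qquad c_3=\frac{g-4}{3g^2}\theta^3+\mathcal O(\theta^4),\qquad c_4=\mathcal O(\theta^4).$$

The last line of $G$ becomes

$$\frac{\theta^4}{8g^2}\Big[(g-p''(1))\,\alpha_2^2-4(\alpha_2^2-\beta_2^2)\Big]+\frac g2\theta^4F+\mathcal O(\theta^5),$$

which is $\mathcal O(\theta^5)$ by (9).

The map $\Sigma W(\hat z)^{-1}$ has a uniformly bounded inverse on the scaled subspace. Hence $T_\mu\hat z(\mu)-\hat z(\nu\mu)=\mathcal O(\theta^5)$. All points involved are feasible and within $\mathcal O(\theta)$ of $\mathbf e$, and $\mu=1+\mathcal O(\theta)$. So $\hat z(\mu)\in\mathcal N(\mu)$, and the segment from $T_\mu\hat z(\mu)$ to $\hat z(\nu\mu)$ lies in $\mathcal N(\nu\mu)$. Lemmas 6(ii) and 10(ii) complete the proof. ■

### 4.5 Problems without bias

Two observations are needed. First, if $t=u_\theta^2\mu$, then $z(t)\in\mathcal N(\mu)$, and (3) gives

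$$T_\mu z(t)=z(t)-\theta\,t z'(t). \tag{10}$$

Second, let $i$ index a one-dimensional factor of $\mathcal J$ with $x_i^*+s_i^*>0$. Then, along the iterates,

$$v_i\to u_\theta,\qquad (d_x)_i(d_s)_i\to0. \tag{11}$$

To see this, suppose that $x_i^*>0$; the other case is symmetric. By Lemma 10(i), $x_i^\theta>0$ and $v_i$ has a limit $\bar v$. Thus $\Delta x_i/x_i\to0$, that is, $(d_x)_i\to0$. The new value of $\nu v_i^2$ is $(v+d_x)_i(v+d_s)_i$, so $\nu\bar v^2=\bar v(\bar v+p(\bar v))$. Hence $\bar v=u_\theta$.

**Theorem 2** *For $0<\theta\le\theta_0$, the equality $z^\theta=z^*$ holds in each of the following cases:*

*(i) some solution is strictly complementary, i.e., $x+s\in\operatorname{int}\mathcal K$;*

*(ii) $\mathcal K$ is polyhedral;*

*(iii) $r\le2$.*

**Proof:** (i) By Lemma 7, $z^*$ is strictly complementary. After one fixed scaling, $z^*=(c,e-c)$ for an idempotent $c$. Put

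$$(\tilde x,\tilde s)=E_t^{-1}z^*,\qquad a=P(c)x(t)^{-1},\qquad a'=P(e-c)s(t)^{-1}.$$

For a primitive idempotent $f\preceq c$, Jensen's inequality gives $\langle f,x(t)^{-1}\rangle\ge1/\langle f,x(t)\rangle$. The right-hand side tends to $1$ uniformly in $f$. So the eigenvalues of $a$ in the subalgebra $P(c)\mathcal J$ are at least $1-o(1)$. The same holds for $a'$ in $P(e-c)\mathcal J$, and there are $r$ eigenvalues in all.

The $j$th block product of $(\tilde x-e,\tilde s-e)$ is $\operatorname{rank}\mathcal J_j-\operatorname{Tr}a^{(j)}-\operatorname{Tr}a'^{(j)}\le o(1)$. Now (1) forces $\operatorname{Tr}a+\operatorname{Tr}a'\le r+o(1)$. Hence all $r$ eigenvalues tend to $1$.

The expression $\langle P(y)c,c\rangle=2\|y\circ c\|^2-\langle y^2,c^2\rangle$ is symmetric in $y$ and $c$. With $y=x(t)^{-1}$ this gives $\|\tilde x\|=\|a\|$, and similarly $\|\tilde s\|=\|a'\|$. Since $\langle\tilde x,\tilde s\rangle=0$,

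$$\|\tilde x+\tilde s-e\|^2=\|a\|^2+\|a'\|^2-2\operatorname{Tr}a-2\operatorname{Tr}a'+r\to0 .$$

Therefore $\zeta_1=R_te=(e-\tilde x,e-\tilde s)+o(1)=(\tilde s,\tilde x)+o(1)$. As $\tilde x\circ\tilde s=0$, it follows that $\xi_1\circ\eta_1\to0$.

The scaled form of the point (10) is $(e-\theta\xi_1,e-\theta\eta_1)$. Its components share a Jordan frame, and their product is $\nu e+o(1)$. By Lemma 6(ii) and (iii), $E_{\nu t}^{-1}T_\mu z(t)\to\mathbf e$. Since $\sigma(z(\nu t);\nu\mu)=\sqrt r\,|u_\theta-1|<\tau$, Lemma 6(ii) gives $\delta_{\nu\mu}(T_\mu z(t),z(\nu t))\to0$. Lemma 10(ii) now applies to $\hat z(\mu)=z(u_\theta^2\mu)$ with $\epsilon=0$.

(ii) Here $\mathcal J=\mathbb R^n$. Inequality (1) remains true when the blocks are split into coordinates. Put $t_k=u_\theta^2\mu_k$, and for $\gamma>0$ consider the vector

$$z^k-z(t_k)+\gamma(z^\theta-z^*)\in\mathcal L .$$

Divide its coordinate products by $t_k$. If $x_i^*>0$, then (11) shows that the $i$th quotient tends to

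$$-(1+\gamma)\frac{(x_i^\theta-x_i^*)^2}{x_i^\theta x_i^*}.$$

The analogous formula holds if $s_i^*>0$. In the other coordinates $z^\theta$ and $z^*$ vanish, and by Lemma 6(i) the quotients are bounded independently of $\gamma$. Letting first $k\to\infty$ and then $\gamma\to\infty$ in (1) gives $z^\theta=z^*$.

(iii) By (i) and (ii), it may be assumed that $\mathcal J$ is simple of rank two and that $z^*$ is not strictly complementary. Then $N=1$, so the problem is monotone. If $z^*=0$, then $E_0=0$ and $z^\theta=0$. Otherwise, up to exchanging the components, $z^*$ and $z^\theta=E_0y^\theta$ are multiples of $(c,0)$ for one primitive idempotent $c$. If they differ, then $(c,0)\in\mathcal L$. Monotonicity applied to $z(1)-z^*+\gamma(c,0)$ for all real $\gamma$ gives $\langle c,s(1)\rangle=0$, which is impossible. ■

### 4.6 Problems with bias

Let $\mathbb S^2$ be the algebra of real symmetric $2\times2$ matrices.

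**Example 1** On $\mathbb S^2\times\mathbb R$, let $x=(X,x_3)$ and $s=(S,s_3)$, with

$$S=\begin{pmatrix}x_3&-X_{22}\\-X_{22}&2X_{12}\end{pmatrix},\qquad s_3=1-X_{11}.$$

The map $\mathcal A$ is skew-symmetric. The solutions are $X=\operatorname{diag}(X_{11},0)$, $x_3=0$, with $0\le X_{11}\le1$. The central path is

$$X_{11}=\tfrac23,\qquad X_{12}=(t/3)^{1/3},\qquad X_{22}=3X_{12}^2,\qquad x_3=3t .$$

Every strictly feasible point satisfies

$$\frac{X_{11}}{1-X_{11}}=\frac{\langle X,S\rangle}{x_3s_3}. \tag{12}$$

Differentiate (12) at $z(t)$ in the direction $E_tR_tF$, where $F=(F',F_3)$. The $X_{11}$-entry of this direction is found to be $\frac19(\operatorname{Tr}F'-2F_3)$.

For both right-hand sides in (6), $F_3=0$. The matrix part of $\xi_1$ is similar to $X^{-1}tX'(t)$, which has trace $2/3$ and determinant $-1/9$. Its eigenvalues are $(1\pm\sqrt2)/3$, so those of the matrix part of $\xi_1\circ\eta_1$ are $\pm\sqrt2/9$. Moreover, $\operatorname{Tr}(\xi_2\circ\eta_2)=0$ by skew-symmetry. The $X_{11}$-entries of $b_1$ and $b_2$ are therefore $4/729$ and $0$, and

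$$X_{11}^\theta=\frac23+\frac{4\,(p'(1)+p''(1))}{729\,g^3}\,\theta^4+\mathcal O(\theta^5). \tag{13}$$

The coefficient is $-4/729$ for the direction of [10] and $-1/729$ for Darvay's direction. It vanishes for the classical direction, which requires a second example.

**Example 2** On $\mathbb S^2\times\mathbb R^2$, let

$$S=\begin{pmatrix}x_3&-x_4\\-x_4&X_{22}\end{pmatrix},\qquad s_3=1-X_{11},\qquad s_4=2X_{12}.$$

Then $\langle x,\mathcal A(x)\rangle=X_{22}^2\ge0$. The central path is

$$X_{11}=\tfrac35,\quad X_{22}=\sqrt{3t/2},\quad X_{12}=\sqrt{X_{22}/5},\quad x_3=\tfrac52t,\quad x_4=\frac{t}{2X_{12}} .$$

Every strictly feasible point satisfies

$$\frac{X_{11}}{1-X_{11}}=\frac{(XS)_{11}+\frac12x_4s_4}{x_3s_3}. \tag{14}$$

Put $\ddot X=t^2X''(t)$ and $\ddot S=t^2S''(t)$. In the direction $b_2(t)$, the derivatives of $x_3s_3$, $x_4s_4$ and $XS$ are, respectively,

$$0,\qquad \big(\tfrac3{16}\big)^2t,\qquad \tfrac12\big(\ddot X\ddot S+X\ddot S\ddot XX^{-1}\big).$$

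A diagonal scaling with factor $1/t$ leaves the $(1,1)$ entry of the last matrix unchanged, apart from dividing it by $t$. With $a^2=1/3$, such a scaling gives

$$X=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad\ddot X=-\frac1{16}\begin{pmatrix}0&3a\\3a&4\end{pmatrix},\qquad\ddot S=-\frac3{32}\begin{pmatrix}0&-3a\\-3a&4\end{pmatrix}.$$

Then $(\ddot X\ddot S)_{11}=-9/512$ and $(X\ddot S\ddot XX^{-1})_{11}=3/512$. So the derivative of (14) is $-\frac3{512}+\frac9{512}=\frac3{256}$. The $X_{11}$-entry of $b_2$ is $(\frac25)^2\cdot\frac3{256}=\frac3{1600}$. Consequently, if $p'(1)+p''(1)=0$, then

$$X_{11}^\theta=\frac35+\frac{3}{400\,g^3}\,\theta^4+\mathcal O(\theta^5). \tag{15}$$

For the classical direction the coefficient is $3/3200$.

**Theorem 3** *Let $\mathcal K$ be non-polyhedral, and let $p$ be as in §3. Suppose that $r\ge4$, or that $r=3$ and $p'(1)+p''(1)\ne0$. Then there is a strictly feasible monotone problem over $\mathcal K$ for which*

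$$\lim_{\theta\to0}\theta^{-4}(z^\theta-z^*)\ne0 .$$

**Proof:** Since $\mathcal K$ is not polyhedral, there is a Jordan frame $c_1,\dots,c_r$ whose Peirce space $\mathcal J_{12}$ is nonzero. Choose $f\in\mathcal J_{12}$ with $f^2=c_1+c_2$. The span $\mathcal J'$ of $f,c_1,\dots,c_r$ is a subalgebra, isometrically isomorphic to $\mathbb S^2\times\mathbb R^{r-2}$.

Place Example 1 on its first factors if $p'(1)+p''(1)\ne0$, and Example 2 otherwise. Put $s_i=1$ in the remaining scalar coordinates, and extend $\mathcal A$ by zero on the orthogonal complement of $\mathcal J'$. The resulting problem is monotone and strictly feasible.

By uniqueness of centers and search directions, its central path lies in $\mathcal J'\times\mathcal J'$, and so do the iterates started on that path. On the first factors they coincide with those of the example. The claim follows from (13) and (15). ■

For the direction of [10], the bias is present for every $\theta$ allowed by (7), including the published value.

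**Theorem 4** *Let $p(u)=1-u$. Fix $\kappa\ge0$, take $\tau$ and $\theta_0$ from (7), and fix $\theta\in(0,\theta_0]$. Algorithm 1 converges to the end of the central path on every strictly feasible Cartesian $P_*(\kappa)$-problem over $\mathcal K$ if and only if $\mathcal K$ is polyhedral or $r\le2$.*

**Proof:** Sufficiency is Theorem 2. For necessity, the embedding in the proof of Theorem 3 reduces the claim to showing that $X_{11}^\theta<2/3$ in Example 1.

Write $v(z^k;\mu_k)=(V_k,v_{3,k})$ and $U_k=\nu V_k$. The eigenvalues of $U_k$ converge, by Lemma 10(i). By (11), $v_{3,k}\to1/\nu$ and $(d_x)_3(d_s)_3\to0$. Since $\langle d_x,d_s\rangle=0$, the inner product of the matrix parts of $d_x$ and $d_s$ also tends to zero.

Take the trace of the matrix part of the identity $(v+d_x)\circ(v+d_s)=v+d_x\circ d_s$. This gives $\operatorname{Tr}U_{k+1}^2=\operatorname{Tr}U_k+o(1)$. Together with (12), it yields

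$$\frac{X_{11}^\theta}{1-X_{11}^\theta}=\lim_{k\to\infty}\operatorname{Tr}U_k^2=2-\lim_{k\to\infty}\|U_k-I\|^2 .$$

Hence $X_{11}^\theta\le2/3$, with equality only if $U_k\to I$.

Suppose that $U_k\to I$, and put $t_k=\mu_k/\nu^2$. Then $\sigma(z^k;t_k)\to0$, so $E_{t_k}^{-1}z^k\to\mathbf e$ by Lemma 6. By (10) and the continuity of (4), $z^{k+1}$ differs from $z(t_k)-\theta t_kz'(t_k)$ by $o(1)$ in the norm $\|E_{t_k}^{-1}\cdot\|$. It also differs from $z(t_{k+1})$ by $o(1)$ in that norm.

This norm bounds relative changes in the diagonal entry $X_{22}(t)$, which is proportional to $t^{2/3}$. It follows that $(1-\theta)^{2/3}=1-\frac23\theta$, contradicting strict concavity. ■

## 5 Conclusion

For small fixed $\theta$, the solution selected by a full NT-step method has been located up to $\mathcal O(\theta^5)$. The deviation from the end of the central path has no terms below order four. The fourth-order term is built from two vectors attached to the problem and two derivatives of $p$, and no direction in the class removes it on all monotone problems. For the direction $e-v$, a bias occurs on exactly the non-polyhedral cones of rank at least three.

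The bias affects only which solution is reached, since $z^\theta$ is always an exact solution. Two questions are left open: the dependence of the constant in Theorem 1 on $r$ and $\kappa$, and the classification of cones of rank three for directions with $p'(1)+p''(1)=0$.
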